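\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}_*}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\fin}{\hfill$\Box$\medskip}

\begin{document}

\title{Signal detection for severely ill-posed problems in several dimensions: a Diophantine threshold for sharp asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study signal detection in dimension $d\geq 2$ for operators with singular values $\exp(-\sum_j t_jl_j^\gamma)$, $0<\gamma\leq 2$, over a Sobolev ellipsoid with the same order $s>\gamma/2$ in each direction. If $\gamma<2d/(d+1)$, Gaussian sharp asymptotics hold for almost every $t$, with an explicit constant. If $\gamma\geq 2d/(d+1)$, a lower bound rules them out for every $t$. The explicit formula is valid if and only if a Diophantine condition holds. For a related class of supersmooth functions, the separation rate itself depends on a Diophantine exponent.
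\end{abstract}

\section{Introduction}

Let $K$ be a compact injective operator between two Hilbert spaces. We observe $Y=Kf+\epsilon\xi$, where $\xi$ is a Gaussian white noise and $\epsilon>0$. When $f$ is a function of $d$ variables, the singular value decomposition of $K$ leads to the model
\begin{equation}\label{eq:model}
y_l=b_l\theta_l+\epsilon\xi_l,\qquad l\in\N^d=\{1,2,\dots\}^d .
\end{equation}
The $b_l$ are the singular values, the $\theta_l$ are the coefficients of $f$, and the $\xi_l$ are independent standard Gaussian variables. Given positive weights $a_l\to\infty$ and a radius $r$, we test
\begin{equation}\label{eq:test}
H_0:\theta=0\quad\mbox{against}\quad H_1:\theta\in\Theta(r)=\Big\{\theta:\ \sum_l a_l^2\theta_l^2\leq 1,\ \sum_l\theta_l^2\geq r^2\Big\}.
\end{equation}
One may ask for the separation rate, which is the order of the smallest detectable radius. A finer question is to find the limit of the minimax error. When this limit is the error of a Gaussian shift experiment, one speaks of Gaussian sharp asymptotics.

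For direct observations, such asymptotics go back to Ermakov \cite{Erm} and Ingster \cite{Ing}. Multivariate versions are given in \cite{ISa,ISt}, and the Radon transform is treated in \cite{Radon}. For one-dimensional inverse problems, Ingster, Sapatinas and Suslina \cite{ISS} obtain them when $b_l$ decreases polynomially. For $b_l=e^{-tl}$ they observe that a few coordinates dominate, so that Gaussianity is lost. Non-asymptotic separation radii, up to constants, are studied in \cite{LLM,MS,SJ}.

The closest work is that of Ingster, Laurent and Marteau \cite{ILM}, who consider (\ref{eq:model})--(\ref{eq:test}) in any dimension. They prove sharp asymptotics in their mildly ill-posed cases, but not in their three severely ill-posed cases, where $b_l=\exp(-\sum_jt_jl_j)$. In each of these three cases they assume that one coordinate direction dominates.

We determine how far the sharp asymptotics of \cite{ILM} can be extended. We take $d\geq2$, $b_l=\exp(-\sum_jt_jl_j^\gamma)$ with $0<\gamma\leq2$, and the Sobolev weights $a_l^2=\sum_jl_j^{2s}$ with $s>\gamma/2$. For the operators of \cite{ILM}, that is for $\gamma=1$, Gaussian asymptotics hold for every $t$, in contrast with dimension one. They persist for almost every $t$ as long as $\gamma<2d/(d+1)$, and from this value on they fail for every $t$. In between, the answer depends on how well a direction $\nu$, computed from $(t,s,\gamma)$, is approximated by integer vectors. For instance, if $d=2$, $s=1$ and $\gamma=5/4$, they hold for $t=(1,2)$ and fail for $t=(1,8)$. We also prove that they fail in the three severely ill-posed cases treated in \cite{ILM}.

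Diophantine approximation is known to govern estimation in boxcar deconvolution \cite{JR}, where the singular values are themselves small divisors. Here $a_l$ and $b_l$ are smooth and monotone in each coordinate, and arithmetic enters only through the index set $\N^d$. The exponent $2d/(d+1)$ comes from the caps of unit volume of a large convex body, which are classical in the study of integer hulls \cite{BL}. We also use the standard translation of Diophantine conditions into properties of rescaled lattices \cite{Dani}.

Section \ref{s:model} describes the setting and states the main theorem. Section \ref{s:rates} gives the limiting errors and separation rates in several regimes. Section \ref{s:proofs} contains the proofs.

\section{Testing in a severely ill-posed framework}\label{s:model}

We write $A\lesssim B$ if $A\leq CB$, where $C$ depends only on the fixed parameters. We write $A\asymp B$ if $A\lesssim B\lesssim A$, and $A\sim B$ if $A/B\to1$. The Euclidean norm is $|\cdot|$.

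\subsection{Multi-dimensional severely ill-posed problems}

Unless stated otherwise, we assume that
\begin{equation}\label{eq:ab}
b_l=\exp\Big(-\sum_{j=1}^dt_jl_j^\gamma\Big),\quad a_l^2=\sum_{j=1}^dl_j^{p},\quad d\geq2,\quad 0<\gamma\leq2,\quad p=2s>\gamma,
\end{equation}
with $t\in\,]0,\infty[^d$. In the sine basis of $L^2([0,\pi]^d)$, this operator convolves the odd periodic extension of $f$ with a product of symmetric $\gamma$-stable densities. The case $\gamma=1$ is Cauchy deconvolution, and $\gamma=2$ is the backward heat equation.

For $x\in[0,\infty[^d$, put $\phi(x)=\sum_jt_jx_j^\gamma$ and $\psi(x)=(\sum_jx_j^p)^{1/p}$. By H\"older's inequality, $\phi\leq\kappa\psi^\gamma$, with equality only on the ray through $x^\star$, where
\[
\kappa=\Big(\sum_jt_j^{p/(p-\gamma)}\Big)^{(p-\gamma)/p},\qquad x_j^\star=(t_j/\kappa)^{1/(p-\gamma)} .
\]
Among frequencies of a given smoothness weight, those near this ray are the most strongly damped. We have $\psi(x^\star)=1$, and the normal to $\{\psi=1\}$ at $x^\star$ is
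\[
\nu=\big((x^\star_j)^{p-1}\big)_{1\leq j\leq d},\qquad\mbox{with}\quad \nu\cdot x^\star=1,\quad \frac{\nu_j}{\nu_1}=\Big(\frac{t_j}{t_1}\Big)^{\frac{p-1}{p-\gamma}} .
\]
We denote by $\Pi$ the orthogonal projection onto $\nu^\perp$.

\subsection{Minimax errors and sharp asymptotics}

This subsection applies to any positive sequences $a_l\to\infty$ and $b_l\to0$. For $\alpha\in\,]0,1[$, let $\beta_\epsilon(r,\alpha)$ be the infimum, over tests of level $\alpha$, of the largest type II error on $\Theta(r)$. Let $\Phi$ be the standard Gaussian distribution function and $H^{(\alpha)}=\Phi^{-1}(1-\alpha)$. Set
\[
u_\epsilon^2(r)=\frac1{2\epsilon^4}\inf_{\theta\in\Theta(r)}\sum_lb_l^4\theta_l^4,\qquad
\omega_l=\frac{b_l^2\tilde\theta_l^2}{\sqrt{2\sum_nb_n^4\tilde\theta_n^4}},\qquad\omega_0=\sup_l\omega_l,
\]
where $\tilde\theta$ attains the infimum. Limits are taken along arbitrary sequences $(\epsilon,r)\to(0,0)$. We use the following result (\cite[Theorem 4.1]{ISS}, \cite[Theorem 1]{ILM}).

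\medskip\noindent
\textbf{Theorem A.} \textit{If $u_\epsilon(r)\to0$, then $\beta_\epsilon(r,\alpha)\to1-\alpha$. If $u_\epsilon(r)\to\infty$, then $\beta_\epsilon(r,\alpha)\to0$. If $u_\epsilon(r)\asymp1$ and $\omega_0\to0$, then
\begin{equation}\label{eq:G}
\beta_\epsilon(r,\alpha)=\Phi\big(H^{(\alpha)}-u_\epsilon(r)\big)+o(1),
\end{equation}
and the test which rejects when $\sum_l\omega_l(y_l^2/\epsilon^2-1)>H^{(\alpha)}$ is asymptotically minimax.}

\medskip
We say that \emph{Gaussian asymptotics hold} if (\ref{eq:G}) is true for every $\alpha$ and along every sequence. This is the case if $\omega_0\to0$ as $r\to0$. Our negative results take the following form: there are a constant $C_0$ and radii $r_n\to0$ such that
\begin{equation}\label{eq:LB}
\beta_\epsilon(r_n,\alpha)\geq\Phi\Big(H^{(\alpha)}-C_0\sqrt{u_\epsilon(r_n)}\Big)\qquad\mbox{for all }n,\ \epsilon,\ \alpha .
\end{equation}
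This bound applies to all tests. It excludes Gaussian asymptotics, since $\epsilon=\epsilon_n\to0$ can be chosen so that $u_\epsilon(r_n)$ equals a constant larger than $C_0^2$.

Finally, $r^\star_\epsilon$ denotes the solution of $u_\epsilon(r)=1$. The function $u_\epsilon(r)/r^2$ is continuous and non-decreasing (see Lemma \ref{l:ext}), so $r_\epsilon^\star$ is a minimax separation rate by Theorem A.

\subsection{Main result}

Put $R=r^{-1/s}$ and
\[
h=\frac{R^{1-\gamma}}{4\kappa\gamma},\qquad w=\sqrt{Rh},\qquad
V_R=hw^{d-1}\Big(\frac{2\pi}{p-\gamma}\Big)^{\frac{d-1}2}\prod_{j=1}^d(x_j^\star)^{1-s}.
\]
Replacing sums by integrals in the extremal problem would give the value
\begin{equation}\label{eq:ubar}
\bar u_\epsilon(r)=\frac{r^2}{\epsilon^2}\,\frac{\exp(-1-2\kappa R^\gamma)}{\sqrt{V_R}} .
\end{equation}
These integrals are concentrated near $Rx^\star$, in a region of depth $h$ and width $w$. Its volume is of order $V_R\asymp R^{d-\gamma(d+1)/2}$, and tends to infinity exactly when $\gamma$ is less than
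\[
\gamma_d=\frac{2d}{d+1}.
\]
A thin region of large volume may still miss the lattice, which leads to the following condition.

\medskip\noindent
\textbf{Condition (A).} \textit{One of the following holds:
\begin{itemize}
\item $\gamma<1$;
\item $\gamma=1$, and $\nu$ is not proportional to an integer vector;
\item $\gamma>1$, and $|k|^\mu|\Pi k|\to\infty$ as $|k|\to\infty$ in $\Z^d$, where $\mu=\frac{2-\gamma}{2(\gamma-1)}$.
\end{itemize}}

Let $\varpi$ be the supremum of the $m$ such that $|\Pi k|\leq|k|^{-m}$ for infinitely many $k\in\Z^d$. It is the usual exponent of simultaneous approximation of $(\nu_2/\nu_1,\dots,\nu_d/\nu_1)$. By Dirichlet's theorem, $|\Pi k|\lesssim|k|^{-1/(d-1)}$ infinitely often. Hence $\varpi\in[1/(d-1),\infty]$, and
\[
\gamma_c=1+\frac1{1+2\varpi}
\]
belongs to $[1,\gamma_d]$. For $\gamma>1$ we have $\gamma=1+1/(1+2\mu)$. Therefore (A) holds if $\gamma<\gamma_c$, and fails if $\gamma>\gamma_c$ or $\gamma\geq\gamma_d$.

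\begin{theo}\label{t:main}
Assume (\ref{eq:ab}).
\begin{enumerate}
\item If (A) holds, then $u_\epsilon(r)\sim\bar u_\epsilon(r)$ and $\omega_0\to0$. In particular, for every $\alpha$,
\[
\beta_\epsilon(r,\alpha)=\Phi\big(H^{(\alpha)}-\bar u_\epsilon(r)\big)+o(1).
\]
\item If (A) fails, there is no sharp constant: for no $C>0$ and no $\alpha$ is it true that $\beta_\epsilon(r,\alpha)=\Phi(H^{(\alpha)}-C\bar u_\epsilon(r))+o(1)$ along every sequence.
\item If $\gamma>\gamma_c$ or $\gamma\geq\gamma_d$, then the lower bound (\ref{eq:LB}) holds, and Gaussian asymptotics fail.
\end{enumerate}
\end{theo}

The proof is given in Section \ref{s:pmain}. Items 1 and 2 decide the validity of (\ref{eq:ubar}) for all parameters in (\ref{eq:ab}). For the weaker property (\ref{eq:G}), Theorem \ref{t:main} and Proposition \ref{p:cauchy} leave one borderline case open, namely $1<\gamma=\gamma_c<\gamma_d$ with (A) false.

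\section{Limiting errors and separation rates}\label{s:rates}

Table \ref{tab} summarizes the situation for Sobolev spaces.

\begin{table}[ht]
\begin{center}
\begin{tabular}{lcc}
\hline
 & \textbf{Gaussian asymptotics} & \textbf{Sharp constant}\\
\hline
$\gamma<1$ & every $t$ & every $t$\\
$\gamma=1$ & every $t$ & every $t\notin\R\cdot\Z^d$, and no other\\
$1<\gamma<\gamma_d$ & almost every $t$, not all & almost every $t$, not all\\
$\gamma_d\leq\gamma\leq2$ & no $t$ & no $t$\\
\hline
\end{tabular}
\end{center}
\caption{\textit{Sharp asymptotics under (\ref{eq:ab}), with $\gamma_d=2d/(d+1)$.}}\label{tab}
\end{table}

\subsection{Sobolev spaces}

\subsubsection{The case $\gamma=1$}

For this case, Table 2 of \cite{ILM} lists the rate $(\ln(1/\epsilon))^{-s}$. Here $\nu=t/\kappa$.

\begin{prop}\label{p:cauchy}
Assume (\ref{eq:ab}) with $\gamma=1$. For every $t$, Gaussian asymptotics hold and $u_\epsilon(r)\asymp\bar u_\epsilon(r)$. Moreover:
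\begin{itemize}
\item If $t$ is not proportional to an integer vector, and
\[
\kappa r_\epsilon^{-1/s}=\ln(1/\epsilon)-\Big(s+\frac{d-1}8\Big)\ln\ln(1/\epsilon)+x
\]
for a fixed $x\in\R$, then
\[
\beta_\epsilon(r_\epsilon,\alpha)\to\Phi\Big(H^{(\alpha)}-V_1^{-1/2}\kappa^{2s+(d-1)/4}e^{-1-2x}\Big).
\]
\item Otherwise, $u_\epsilon(r)/\bar u_\epsilon(r)$ has no limit as $r\to0$.
\end{itemize}
\end{prop}
The proof is in Section \ref{s:pcauchy}.

\subsubsection{The case $\gamma>1$}

The bound (\ref{eq:LB}) concerns one sequence of radii. Beyond $\gamma_d$, and for typical $t$, Gaussianity is in fact lost at most radii.

\begin{prop}\label{p:typical}
Assume (\ref{eq:ab}), with $s$ and $\gamma$ fixed.
\begin{itemize}
\item If $1<\gamma<\gamma_d$, the set of $t$ for which (A) fails has Hausdorff dimension $1+2d(\gamma-1)/\gamma<d$. So has the set of $t$ for which Gaussian asymptotics fail.
\item Let $\gamma>\gamma_d$, and assume $\varpi=1/(d-1)$, which is true for almost every $t$. There is a set $\mathcal R\subset[1,\infty[$ of asymptotic density one such that, when $r^{-1/s}\in\mathcal R$,
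\[
\beta_\epsilon(r,\alpha)=\mathbb P\Big(\big|Z+(2u_\epsilon^2(r))^{1/4}\big|\leq H^{(\alpha/2)}\Big)+o(1),\qquad Z\sim\mathcal N(0,1).
\]
\end{itemize}
\end{prop}
The proof is in Section \ref{s:ptypical}. The last expression is the error of a two-sided test on a single coordinate.

In the example of the introduction, $\nu_2/\nu_1=(t_2/t_1)^{4/3}$. For $t=(1,2)$ this ratio is an algebraic irrational number. Roth's theorem \cite{Schmidt} gives $\varpi=1$, so $\gamma_c=4/3>5/4$. For $t=(1,8)$ it is rational, so $\gamma_c=1$.

\subsection{Supersmooth functions}

For smoother alternatives, the arithmetic of $\nu$ changes the separation rate. We keep $b_l$, $p>\gamma$, $\psi$, $\kappa$ and $\nu$ as above, and modify only $a_l$.

\begin{prop}\label{p:super}
Let $a_l=\exp(s_0\psi(l)^\gamma)$ with $s_0>0$.
\begin{itemize}
\item If (A) holds, then
$r_\epsilon^\star\asymp\Big(\epsilon\,(\ln(1/\epsilon))^{\frac d{4\gamma}-\frac{d+1}8}\Big)^{s_0/(s_0+\kappa)}$.
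\item If $\gamma>\gamma_c$, write $r_\epsilon^\star=\epsilon^{s_0/(s_0+\kappa)}e^{-g_\epsilon}$. Then $g_\epsilon\geq-C\ln\ln(1/\epsilon)$ for small $\epsilon$, and
\[
\limsup_{\epsilon\to0}\frac{\ln\max(g_\epsilon,1)}{\ln\ln(1/\epsilon)}=1-\frac{\gamma_c}\gamma .
\]
\end{itemize}
\end{prop}
The proof is in Section \ref{s:psuper}. In the second case, the gain $e^{g_\epsilon}$ exceeds every power of $\ln(1/\epsilon)$ along a subsequence, and its size determines $\varpi$.

\subsection{Tensor product spaces and dominant directions}

We now return to the three severely ill-posed cases of \cite{ILM}, which are Propositions 3, 4 and 6 there.

\begin{prop}\label{p:tensor}
Let $b_l=\exp(-\sum_jt_jl_j)$, with all $t_j>0$.
\begin{itemize}
\item Let $a_l=\exp(\sum_js_jl_j)$ with all $s_j>0$, and suppose that $\kappa_0=\max_jt_j/s_j$ is attained by exactly $m$ indices. Then
\[
r_\epsilon^\star\asymp\Big(\epsilon\,(\ln(1/\epsilon))^{(m-1)/4}\Big)^{1/(1+\kappa_0)} .
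\]
Gaussian asymptotics hold if $m\geq2$, and (\ref{eq:LB}) holds if $m=1$.
\item Let $a_l=(\prod_jl_j)^s$ or $a_l=(\sum_jl_j)^s$ with $s>0$. If $t_1>t_j$ for all $j\geq2$, then (\ref{eq:LB}) holds.
\end{itemize}
\end{prop}
The proof is in Section \ref{s:ptensor}. The rate for $m=1$ is that of \cite[Proposition 3]{ILM}. Thus the assumption $m=1$ made there cannot be dropped without changing the rate, and none of the three results can be strengthened to (\ref{eq:G}).

\section{Proofs}\label{s:proofs}

\subsection{Preliminary lemmas}

The first lemma holds for any positive $a_l\to\infty$ and $b_l\to0$. Its part (a) is the dual form of the Lagrange multiplier computation of \cite{ISS,ILM}. For $\lambda>\min_la_l^2$, put
\[
N(\lambda)=\sum_{a_l^2\leq\lambda}b_l^{-4},\qquad J(\Lambda)=\sum_lb_l^{-4}(\Lambda-a_l^2)_+^2,\qquad
U(\lambda)=\sup_{\Lambda:\,J(\Lambda)>0}\frac{\Lambda-\lambda}{\sqrt{J(\Lambda)}} .
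\]
The functions $N$ and $J$ are defined on all of $\R$ by the same formulas. The function $\sqrt J$ is convex, and $U$ is convex and non-increasing.

\begin{lemma}\label{l:ext}
Let $\lambda=r^{-2}>\min_la_l^2$.
\begin{enumerate}
\item[(a)] The supremum is attained. For any maximizer $\Lambda$ we have $\Lambda>\lambda$ and
\[
u_\epsilon(r)=\frac{r^2U(\lambda)}{\sqrt2\,\epsilon^2},\qquad\omega_l=\frac{b_l^{-2}(\Lambda-a_l^2)_+}{\sqrt{2J(\Lambda)}}\leq\frac{b_l^2}{U(\lambda)} .
\]
Moreover, $\sum_l\omega_lb_l^2\theta_l^2\geq\epsilon^2u_\epsilon(r)$ for all $\theta\in\Theta(r)$.
\item[(b)] $\frac12N(2\lambda)^{-1/2}\leq U(\lambda)\leq N(\lambda)^{-1/2}$.
\item[(c)] If $U(a_l^2)\gtrsim b_l^2$ for infinitely many $l$, then (\ref{eq:LB}) holds.
\end{enumerate}
\end{lemma}
\textsc{Proof.} For $\theta\in\Theta(r)$ and $\Lambda>0$,
\begin{equation}\label{eq:CS}
r^2(\Lambda-\lambda)\leq\sum_l(\Lambda-a_l^2)_+\theta_l^2\leq\sqrt{J(\Lambda)}\Big(\sum_lb_l^4\theta_l^4\Big)^{1/2}.
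\end{equation}
Since $J(\Lambda)\geq\Lambda^2N(\Lambda/2)/4$, the ratio defining $U$ tends to $0$ at infinity. It therefore has a maximizer $\Lambda>\lambda$. As $J$ is $C^1$, differentiation gives $\sum_lb_l^{-4}(\Lambda-a_l^2)_+(\lambda-a_l^2)=0$. Take $\tilde\theta_l^2$ proportional to $b_l^{-4}(\Lambda-a_l^2)_+$, with sum $r^2$. Then $\sum_la_l^2\tilde\theta_l^2=1$, and both inequalities in (\ref{eq:CS}) are equalities. The squares of an extremal sequence are unique by strict convexity. This proves (a), the bound on $\omega_l$ coming from $\tilde\theta_l^2\leq r^2$.

For (b), use $J(2\lambda)\leq4\lambda^2N(2\lambda)$ and $J(\Lambda)\geq(\Lambda-\lambda)_+^2N(\lambda)$.

For (c), take $r=1/a_l$. The sequence whose only non-zero term is $\theta_l=r$ belongs to $\Theta(r)$. The Neyman--Pearson lemma gives
\begin{equation}\label{eq:NP}
\beta_\epsilon(r,\alpha)\geq\Phi(H^{(\alpha)}-rb_l/\epsilon),
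\end{equation}
and $r^2b_l^2/\epsilon^2\lesssim u_\epsilon(r)$ by (a). \fin

We now assume (\ref{eq:ab}), and $R$ is large. We use the coordinates
\[
x=(R+hz_0)x^\star+wz,\qquad(z_0,z)\in\R\times\nu^\perp .
\]
Put $\delta=pR^{p-1}h$, $q(z)=\sum_j(x_j^\star)^{p-2}z_j^2$, and
\[
D(x)=4\big(\kappa\psi(x)^\gamma-\phi(x)\big)\geq0,\qquad E(x)=4\kappa|\psi(x)^\gamma-R^\gamma|+D(x).
\]
With this notation,
\begin{equation}\label{eq:phiE}
4\phi=4\kappa R^\gamma-E+8\kappa(\psi^\gamma-R^\gamma)_+ .
\end{equation}

\begin{lemma}\label{l:geo}
Let $x\in[0,\infty[^d$ with $0<\psi(x)\leq2R$.
\begin{enumerate}
\item[(a)] If $z$ is bounded and $\nu\cdot x\sim R$, then
\[
\frac{\psi(x)-R}h=z_0+\frac{p-1}2q(z)+o(1),\qquad D(x)=\frac{p-\gamma}2q(z)+o(1).
\]
\item[(b)] $E(x)\asymp|z_0|+|z|^2$. If $|x|\asymp R$, then $D(x)\asymp|z|^2$ and $(\psi(x)-R)/h=z_0+O(|z|^2)$. If $p>1$, then $(\psi(x)-R)/h\geq z_0+c|z|^2$ for some $c>0$.
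\item[(c)] If $\Lambda\leq R^p+C\delta$, then $b_l^{-4}(\Lambda-a_l^2)_+^2\lesssim\delta^2e^{4\kappa R^\gamma}e^{-E(l)/2}$ for all $l$.
\end{enumerate}
\end{lemma}
\textsc{Proof.} Write $x=\rho x^\star+\zeta$ with $\rho=\nu\cdot x$ and $\zeta=wz$. On the orthant, $\rho\asymp\psi(x)\asymp|x|$. Since $t_j=\kappa(x_j^\star)^{p-\gamma}$, Taylor's formula gives, as $|\zeta|/\rho\to0$,
\begin{align*}
\psi(x)&=\rho+\tfrac{p-1}2\rho^{-1}q(\zeta)+O(\rho^{-2}|\zeta|^3),\\
D(x)&=2\kappa\gamma(p-\gamma)\rho^{\gamma-2}q(\zeta)+O(\rho^{\gamma-3}|\zeta|^3).
\end{align*}
This proves (a). The function $D$ vanishes only for $\zeta=0$. When $p>1$, H\"older's inequality shows that $\psi-\rho\geq0$ has the same property. By homogeneity and compactness of $\{\rho=1\}$, we get on the whole orthant
\[
D\asymp\rho^{\gamma-2}|\zeta|^2,\qquad|\psi-\rho|\lesssim|\zeta|^2/\rho,\qquad\mbox{and}\quad\psi-\rho\gtrsim|\zeta|^2/\rho\ \mbox{ if }p>1 .
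\]
This gives the last two assertions of (b). For $\psi\leq2R$ we also have $|\psi^\gamma-R^\gamma|\asymp|\psi-R|/h\asymp|\psi^p-R^p|/\delta$. The first assertion follows when $|x|\asymp R$. When $|x|/R$ is small, both of its sides are of order $R^\gamma$.

In (c) we may assume $a_l^2<\Lambda$. Then $b_l^{-4}\asymp e^{4\kappa R^\gamma-E(l)}$ by (\ref{eq:phiE}), and $\Lambda-a_l^2\lesssim\delta(1+E(l))$. \fin

Let $\cL$ be a translate of a lattice in $\R\times\nu^\perp$. We write $\det\cL$ for its covolume, $\cov\cL$ for its covering radius, and $\sep\cL$ for its minimal distance. We need three standard facts.
\begin{enumerate}
\item[(L1)] The product of $\cov\cL$ and the length of the shortest non-zero vector of the dual lattice is bounded by a constant depending on $d$. This is the transference theorem; see \cite{Ban}.
\item[(L2)] Each Voronoi cell has volume $\det\cL$ and lies in a ball of radius $\cov\cL$. Hence, if $\cov\cL\leq C$, any ball of fixed radius at least $2C$ contains $\asymp1/\det\cL$ points, and $\sum_{\cL}e^{-c(|z_0|+|z|^2)}\lesssim1/\det\cL$. If $\cov\cL\to0$, Riemann sums with such an envelope can be handled by dominated convergence, applied to functions that are constant on cells.
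\item[(L3)] A cell also lies in a slab of width $\sep\cL$, so $\det\cL\leq\sep\cL\,(2\cov\cL)^{d-1}$.
\end{enumerate}
Let $\cL_R$ be the image of $\Z^d$ in the coordinates $(z_0,z)$. Then $\det\cL_R=|\nu|/(hw^{d-1})\asymp1/V_R$. For $k\in\Z^d$, put $k_\star=k\cdot x^\star$. We have
\begin{equation}\label{eq:dual}
k\cdot x=Rk_\star+hk_\star z_0+w\,\Pi k\cdot z,
\end{equation}
so the dual lattice consists of the vectors $(hk_\star,w\Pi k)$. By (L1),
\[
\cov\cL_R\lesssim1/\Delta_R,\qquad\mbox{where}\quad\Delta_R=\min_{k\neq0}\max(h|k_\star|,w|\Pi k|).
\]

\begin{lemma}\label{l:dio}
$\Delta_R\to\infty$ if and only if (A) holds. If $\gamma=1$, then $\Delta_R\gtrsim1$ for every $t$.
\end{lemma}
\textsc{Proof.} We use only that $h\asymp R^{1-\gamma}$ and $w\asymp R^{1-\gamma/2}$. Since $|k|\asymp|k_\star|+|\Pi k|$ and $h\leq w$, we have $\Delta_R\asymp\min_{k\neq0}\max(h|k|,w|\Pi k|)$. The statements for $\gamma\leq1$ follow.

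Let $\gamma>1$, so that $h\to0$ and $w\asymp h^{-\mu}$. If $|k|^\mu|\Pi k|$ is bounded along an infinite sequence, the choice $h\asymp1/|k|$ keeps $\Delta_R$ bounded. Conversely, suppose that $\Delta_R$ is bounded along a sequence $R\to\infty$. We may assume $\gamma<2$, since (A) fails for $\gamma=2$. The minimizing vectors satisfy $|k|^\mu|\Pi k|\lesssim1$. Either they take infinitely many values, or one of them has $\Pi k=0$ and we take its multiples. In both cases (A) fails. \fin

\begin{lemma}\label{l:gap}
Let $\gamma>\gamma_c$.
\begin{enumerate}
\item[(a)] If $0<\eta<1$ and $G\asymp R^{\gamma-\gamma_c+\eta}$, the covering radius of $\Z^d$ in the coordinates $(z_0/G,z/\sqrt G)$ tends to $0$.
\item[(b)] $\displaystyle\limsup_{R\to\infty}\frac{\ln(1+\min_lE(l))}{\ln R}=\gamma-\gamma_c$.
\end{enumerate}
\end{lemma}
\textsc{Proof.} The scales $hG$ and $w\sqrt G$ are those of the exponent $\gamma_c-\eta$. Condition (A) holds for this exponent and the same $\nu$, so (a) follows from the proof of Lemma \ref{l:dio} and (L1). Both scales are $o(R)$, so lattice points with bounded new coordinates lie in $\N^d$. Lemma \ref{l:geo}(b) then gives the upper bound in (b).

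For the lower bound, let $0<m<\varpi$ and take large vectors $k$ with $|\Pi k|\leq|k|^{-m}$. Then $|k_\star|\asymp|k|$. Choose $R=|k|^{1+2m}+O(1)$ with $Rk_\star\in\Z+\frac12$, and put $G=1/(h|k|)\asymp R^{\gamma-1-1/(1+2m)}$. We have $w^2|\Pi k|^2\lesssim1/G$. By (\ref{eq:dual}), every $l$ satisfies
\[
\tfrac12\leq|k\cdot l-Rk_\star|\lesssim|z_0|/G+|z|/\sqrt G .
\]
Hence $E(l)\gtrsim G$ if $\psi(l)\leq2R$. For the other $l$, we have $E(l)\gtrsim R^\gamma\gtrsim G$. Now let $m\to\varpi$. \fin

\subsection{Proof of Theorem \ref{t:main}}\label{s:pmain}

Put $\bar N_R=V_Re^{4\kappa R^\gamma}$, and define
\begin{gather*}
n_R(\tau)=\frac{N(R^p+\delta\tau)}{\bar N_R},\qquad
j_R(\tau)=\frac{J(R^p+\delta\tau)}{\delta^2\bar N_R}=2\int_{-\infty}^\tau(\tau-\sigma)n_R(\sigma)\,d\sigma,\\
U_R(\sigma)=\bar N_R^{1/2}\,U(R^p+\delta\sigma)=\max_\tau\frac{\tau-\sigma}{\sqrt{j_R(\tau)}} .
\end{gather*}
By Lemma \ref{l:ext}, $u_\epsilon(r)/\bar u_\epsilon(r)=eU_R(0)/\sqrt2$. If $\sigma$ is fixed and $R'=(R^p+\delta\sigma)^{1/p}$, then $\bar N_{R'}/\bar N_R\to e^\sigma$. Therefore
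\begin{equation}\label{eq:shift}
n_R(\sigma)\sim e^\sigma n_{R'}(0),\qquad U_R(\sigma)\sim e^{-\sigma/2}U_{R'}(0).
\end{equation}

\begin{lemma}\label{l:omega}
If $\gamma<\gamma_d$ and $U_R(0)\asymp1$ for all large $R$, then $\omega_0\to0$.
\end{lemma}
\textsc{Proof.} Let $\tau>0$ be a maximizer for $U_R(0)$. Then $U_R(\sigma)\geq(\tau-\sigma)/\sqrt{j_R(\tau)}$, with equality at $\sigma=0$. By (\ref{eq:shift}), there is a fixed $\sigma_0$ such that $U_R(\sigma_0)\leq U_R(0)/2$ for large $R$. Hence $\tau\leq2\sigma_0$. Taking $\sigma=-1$ gives $j_R(\tau)\gtrsim1$. Lemmas \ref{l:ext}(a) and \ref{l:geo}(c) now yield $\omega_0^2\lesssim1/V_R\to0$. \fin

\noindent\textbf{Proof of item 1.} Under (A), we have $\gamma<\gamma_d$ and $\cov\cL_R\to0$. By (\ref{eq:phiE}), Lemma \ref{l:geo} and (L2),
\begin{align*}
\det\cL_R\;e^{-4\kappa R^\gamma}N(R^p)&=\det\cL_R\sum_{\psi(l)\leq R}e^{-E(l)}\\
&\to\iint_{z_0+\frac{p-1}2q(z)\leq0}e^{z_0+\frac{\gamma-1}2q(z)}\,dz_0\,dz=\int_{\nu^\perp}e^{-\frac{p-\gamma}2q(z)}\,dz .
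\end{align*}
Since $\sum_j\nu_j^2(x_j^\star)^{2-p}=1$, the determinant of $q$ on $\nu^\perp$ is $|\nu|^{-2}\prod_j(x_j^\star)^{p-2}$. We obtain
\begin{equation}\label{eq:count}
\sum_{\psi(l)\leq R}b_l^{-4}\sim\bar N_R .
\end{equation}
Thus $n_R(\tau)\to e^\tau$. As $V_R$ increases with $R$, (\ref{eq:count}) also gives $n_R(\tau)\lesssim e^{c\tau}$ for all $\tau\leq0$, with some $c>0$. Hence $j_R(\tau)\to2e^\tau$ locally uniformly.

Since $\sqrt{j_R}$ is convex, the superlevel sets of $\tau/\sqrt{j_R(\tau)}$ on $]0,\infty[$ are intervals. The limit $\tau e^{-\tau/2}/\sqrt2$ has its unique maximum at $\tau=2$. So the maximizers tend to $2$ and $U_R(0)\to\sqrt2/e$, which means that $u_\epsilon(r)\sim\bar u_\epsilon(r)$. Lemma \ref{l:omega} and Theorem A complete the proof.

\medskip
For the other two items, we will move $R$ to a lattice value as follows. Let $l^0$ be a lattice point nearest to $Rx^\star$, and replace $R$ by $\psi(l^0)$. This changes $R$ by $O(1)$, and changes $h$, $w$, $\Delta_R$ and $\sep\cL_R$ by factors $1+o(1)$. After this change, Lemma \ref{l:geo}(b) gives
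\begin{equation}\label{eq:l0}
a_{l^0}^2=R^p,\qquad E(l^0)=D(l^0)\lesssim w^{-2}\lesssim1,\qquad b_{l^0}^{-4}\asymp e^{4\kappa R^\gamma}.
\end{equation}

\noindent\textbf{Proof of item 2.} Suppose that the expansion holds for some $C$ and $\alpha$.

If $\gamma\geq\gamma_d$, then $V_R\lesssim1$. For the radii in (\ref{eq:l0}) we then have $r^2b_{l^0}^2/\epsilon^2\lesssim\bar u_\epsilon(r)$. This contradicts (\ref{eq:NP}) when $\epsilon$ is chosen so that $\bar u_\epsilon(r)$ is a large constant. From now on, $\gamma<\gamma_d$.

\emph{Step 1: from the error to the counting function.} Choose $\epsilon$ so that $\bar u_\epsilon(r)=1$. The first two statements of Theorem A force $U_R(0)\asymp1$. Then (\ref{eq:G}) holds by Lemma \ref{l:omega}, and so $u_\epsilon(r)\to C$. By (\ref{eq:shift}), $U_R(\sigma)\to ce^{-\sigma/2}$ for every $\sigma$, where $c=\sqrt2C/e$.

When convex functions converge pointwise to a differentiable function, their subgradients converge to its derivative. If $\tau_R(\sigma)$ is a maximizer for $U_R(\sigma)$, then $-j_R(\tau_R(\sigma))^{-1/2}$ is a subgradient of $U_R$ at $\sigma$. Consequently,
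\[
j_R(\tau_R(\sigma))\to4c^{-2}e^\sigma,\qquad\tau_R(\sigma)\to\sigma+2 .
\]
Since $j_R$ is monotone, $j_R(\tau)\to2C^{-2}e^\tau$ for every $\tau$. Both $j_R$ and $j_R'$ are convex, and $2n_R$ is the right derivative of $j_R'$. Applying the same principle twice gives $n_R(\tau)\to C^{-2}e^\tau$. The convergence is locally uniform by monotonicity.

Let $M$ be the measure on $\R$ that places mass $e^{-D(l)}=b_l^{-4}e^{-4\kappa\psi(l)^\gamma}$ at $\psi(l)$, for each $l$. The last limit shows that $M(]R,R+\tau h])/V_R\to C^{-2}\tau$, locally uniformly in $\tau\geq0$. Over $[R,R+w]$, the quantities $h$ and $V$ vary by factors $1+o(1)$. By subdivision we get, for every fixed $c'>0$,
\begin{equation}\label{eq:unif}
M(I)\sim C^{-2}V_R|I|/h,
\end{equation}
uniformly over half-open intervals $I\subset[R,R+w]$ of length $|I|\geq c'h$.

\emph{Step 2: an exponential sum.} Since (A) fails, $\gamma\geq1$. By Lemma \ref{l:dio}, along some sequence $R\to\infty$ there are non-zero $k\in\Z^d$ with $k_\star\geq0$, $hk_\star\to\chi$ and $w\Pi k\to\chi'$, both limits being finite. As $w\to\infty$, we have $\Pi k\to0$, hence $k_\star\gtrsim1$. Thus $h\lesssim1/k_\star\lesssim1$. Put $L=\lfloor wk_\star\rfloor/k_\star\sim w$ and
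\[
\Sigma=\sum_{R<\psi(l)\leq R+L}e^{-D(l)}e^{2\pi ik_\star\psi(l)} .
\]
Fix an integer $Q\geq2$, and cut $]R,R+L]$ into intervals of length $1/(Qk_\star)$. By (\ref{eq:unif}), their masses are equal up to a factor $1+o(1)$, and their total mass is of order $V_Rw/h\asymp w^d$. The phase varies by $2\pi/Q$ on each interval, and the $Q$-th roots of unity sum to zero. So $\limsup w^{-d}|\Sigma|\lesssim1/Q$. As $Q$ is arbitrary, $\Sigma=o(w^d)$.

We now compute $\Sigma$ in a second way. Since $k\cdot l$ is an integer, we may subtract it from $k_\star\psi(l)$. Write $l=(R+wz_0')x^\star+wz$. In the coordinates $(z_0',z)$, the lattice has covolume $|\nu|w^{-d}$ and covering radius $O(1/w)$. By Lemma \ref{l:geo}(a) and (\ref{eq:dual}), uniformly on bounded sets,
\[
\frac{\psi(l)-R}w=z_0'+o(1),\qquad k_\star\psi(l)-k\cdot l=\chi\frac{p-1}2q(z)-\chi'\cdot z+o(1).
\]
In the range of summation, Lemma \ref{l:geo}(b) gives $D(l)\gtrsim|z|^2$ and $|z_0'|\lesssim1+|z|^2$. Hence (L2) applies, and
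\[
|\nu|w^{-d}\Sigma\to\int_{\nu^\perp}\exp\Big(-\Big[\frac{p-\gamma}2-i\pi\chi(p-1)\Big]q(z)-2\pi i\chi'\cdot z\Big)\,dz .
\]
This is the Fourier transform of an integrable complex Gaussian, so it is not zero. This contradiction proves item 2.

\medskip
\noindent\textbf{Proof of item 3.} Here $p>\gamma>1$. We verify the hypothesis of Lemma \ref{l:ext}(c).

Suppose first that $\gamma=\gamma_d$ and that $\Delta_R\gtrsim1$ along a sequence. We may assume (\ref{eq:l0}). Since $\det\cL_R\asymp1$, Lemma \ref{l:geo}(c) and (L2) give $J(R^p+\delta)\lesssim\delta^2b_{l^0}^{-4}$. Hence $U(a_{l^0}^2)\gtrsim b_{l^0}^2$, as required.

\emph{Step 1: widely spaced layers.} In the remaining cases, we find sequences $R\to\infty$, $G\to\infty$ and $k\in\Z^d$, and a constant $C_1>0$, such that
\begin{equation}\label{eq:flat}
h|k_\star|\asymp1/G,\qquad w|\Pi k|\lesssim1/G,\qquad\sep\cL_R\gtrsim G^{-C_1}.
\end{equation}

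If $\gamma>\gamma_c$, choose $m\in\,]\mu,\varpi[$ and large vectors $k$ with $|\Pi k|\leq|k|^{-m}$. Put $G=|k|^{(m-\mu)/(1+\mu)}$, and define $R$ by $h|k_\star|=1/G$. Then $w\asymp(|k|G)^\mu$, so $w|\Pi k|\lesssim1/G$. Also $\sep\cL_R\gtrsim1/w$, and $w$ is bounded by a power of $G$.

If $\gamma=\gamma_d$ and $\Delta_R\to0$, take $G$ large, and let $R>1$ be the first point where the continuous function $\Delta_R$ reaches $1/G$. A minimizing $k$ satisfies $h|k_\star|=1/G$. Otherwise $\Delta$ would be smaller just before $R$, because $w$ is strictly increasing. Finally, $\sep\cL_R\gtrsim G^{1-d}$ by (L1) and (L3).

In both cases we may also assume (\ref{eq:l0}).

\emph{Step 2: the first points of a layer.} Let $P=\{n\in\N^d:k\cdot n=k\cdot l^0\}$. We only need to consider points $n$ with $a_n^2\leq R^p+\delta$. The coordinates of $l^0$ are bounded, by (\ref{eq:l0}).

If $n\notin P$, then (\ref{eq:dual}) and (\ref{eq:flat}) give $|z_0|+|z|\gtrsim G$. Hence $E(n)\gtrsim G$.

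Any two points of $P$ satisfy $|z_0-z_0'|\lesssim|z-z'|$, again by (\ref{eq:dual}) and (\ref{eq:flat}). In particular $|z_0|\lesssim1+|z|$ for $n\in P$. On the other hand, $z_0+c|z|^2\lesssim1$ by Lemma \ref{l:geo}(b). So the points of $P$ under consideration have bounded coordinates, and $b_n^{-4}\asymp e^{4\kappa R^\gamma}$.

Let $l$ minimize $a_n$ over $P$, and put $\Lambda=a_l^2+c_1\delta G^{-2C_1}$ with $c_1$ small. Then $\Lambda\leq R^p+\delta$. We claim that at most $2^d$ points of $P$ satisfy $a_n^2<\Lambda$. This follows from a classical parity argument (compare \cite{Doi}). If there were more, two of them, $n\neq n'$, would be congruent modulo $2$, and their midpoint would belong to $P$. They satisfy $|n-n'|\gtrsim w|z-z'|\gtrsim wG^{-C_1}$. Near $Rx^\star$, the Hessian of $\psi^p$ is bounded below by a multiple of $R^{p-2}$, and $R^{p-2}w^2=\delta/p$. The value of $\psi^p$ at the midpoint is therefore at most $\Lambda-c_2\delta G^{-2C_1}$, where $c_2>0$ does not depend on $c_1$. If $c_1<c_2$, this contradicts the choice of $l$.

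Thus $P$ contributes $O((\Lambda-a_l^2)^2b_l^{-4})$ to $J(\Lambda)$. A unit ball contains $O(G^{dC_1})$ points of $\cL_R$. By Lemma \ref{l:geo}(b) and (c), the points outside $P$ contribute at most a multiple of
\[
\delta^2e^{4\kappa R^\gamma}G^{dC_1}e^{-cG}=o\big((\Lambda-a_l^2)^2b_l^{-4}\big).
\]
Hence $U(a_l^2)\geq(\Lambda-a_l^2)/\sqrt{J(\Lambda)}\gtrsim b_l^2$. \fin

\subsection{Proof of Proposition \ref{p:cauchy}}\label{s:pcauchy}

By Lemma \ref{l:dio}, $\cov\cL_R$ is bounded. Apply (L2) to a fixed ball centered at $(-C,0)$, with $C$ so large that $\psi\leq R$ on it. This gives $N(R^p)\gtrsim\bar N_R$, so $U_R(0)\lesssim1$ by Lemma \ref{l:ext}(b). Lemma \ref{l:geo}(c) and (L2) give $j_R(1)\lesssim1$, so $U_R(0)\gtrsim1$. Hence $u_\epsilon(r)\asymp\bar u_\epsilon(r)$, and Gaussian asymptotics hold by Lemma \ref{l:omega}.

The first item follows from item 1 of Theorem \ref{t:main}, by substituting $r_\epsilon$ into (\ref{eq:ubar}) with $V_R=V_1R^{(d-1)/2}$. The second follows from item 2. \fin

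\subsection{Proof of Proposition \ref{p:typical}}\label{s:ptypical}

Since $p>1$, the map $t\mapsto(t_1,\nu_2/\nu_1,\dots,\nu_d/\nu_1)$ is a diffeomorphism of $]0,\infty[^d$. Jarn\'{\i}k's theorem \cite{Jar} concerns the vectors $x\in\R^{d-1}$ such that $\max_j\mathrm{dist}(nx_j,\Z)\leq n^{-m}$ for infinitely many integers $n\geq1$. For $m>1/(d-1)$, they form a set of Hausdorff dimension $d/(1+m)$. In particular, $\varpi=1/(d-1)$ for almost every $t$. By Theorem \ref{t:main}, both sets in the first item lie between $\{\varpi>\mu\}$ and $\{\varpi\geq\mu\}$. Their dimension is therefore $1+d/(1+\mu)=1+2d(\gamma-1)/\gamma$.

We turn to the second item, where $\gamma_c=\gamma_d<\gamma$. Let $R\in[X,2X]$, and put
\[
G=X^{\gamma-\gamma_d+\eta},\quad\bar h=X^{1-\gamma}G,\quad\bar w=\sqrt{X\bar h}=X^{\frac1{d+1}+\frac\eta2},\quad B=\bar h\bar w^{d-1}=X^{\frac{(d+1)\eta}2}.
\]
Fix $\eta>0$ so small that $B^2=o(\bar w)$ and $B^3\ln^2X=o(G)$. Let $C_2$ be a large constant. We call $R$ \emph{bad} if one of the following holds:
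\begin{enumerate}
\item[(i)] $|\psi(l)-R|\leq X^{-d}$ for some $l$;
\item[(ii)] there are $l\neq n$ with $E(l),E(n)\leq C_2G$ and $|\phi(l)-\phi(n)|\leq\ln^2X$.
\end{enumerate}

\emph{Step 1: bad values are rare.} The set described by (i) has measure $O(1)$. In (ii), we have $G=o(X^\gamma)$, so Lemma \ref{l:geo}(b) applies. Both points lie in a tube of length $O(X)$ and radius $O(\bar w)$ around the ray through $x^\star$, and all their coordinates are of order $X$. The difference $g=n-l$ satisfies $|\nu\cdot g|\lesssim\bar h$ and $|g|\lesssim\bar w$. The lattice of Lemma \ref{l:gap}(a) has covolume of order $1/B$. By (L2) there are $O(B)$ possible vectors $g$, and by (L3),
\[
|\nu\cdot g|/\bar h+|g|/\bar w\gtrsim1/B .
\]
On the segment $[l,n]$, we have $\nabla\phi(x)=\kappa\gamma(\nu\cdot x)^{\gamma-1}(\nu+O(\bar w/X))$. So (ii) implies $|\nu\cdot g|/\bar h\lesssim|g|/\bar w+G^{-1}\ln^2X$. It follows that $|g_j|\gtrsim\bar w/B$ for some $j$.

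Fix such $g$ and $j$. The tube meets $O(X\bar w^{d-2})$ lattice lines parallel to the $j$-th axis. Since $\gamma>1$, the function $\phi(x+g)-\phi(x)$ is monotone along each of them. Inside the tube, the modulus of its derivative is $\gtrsim X^{\gamma-2}\bar w/B=G/(\bar wB)$. Each line therefore contains $O(1+\bar wBG^{-1}\ln^2X)$ possible points $l$. Each such point accounts for a set of values of $R$ of measure $O(\bar h)$. The measure of the set described by (ii) is thus at most a multiple of
\[
B\,X\bar w^{d-2}\Big(1+\frac{\bar wB\ln^2X}G\Big)\bar h=X\Big(\frac{B^2}{\bar w}+\frac{B^3\ln^2X}G\Big)=o(X).
\]
Let $\mathcal R$ be the set of values that are not bad, with $X$ running over the powers of $2$.

\emph{Step 2: one coordinate carries the filter.} Let $R\in\mathcal R$, and let $l^\circ$ maximize $\phi(l)$ subject to $\psi(l)\leq R$. By Lemma \ref{l:gap}(a), there are lattice points $l^\pm$ with $z_0\sim\pm G$ and $|z|^2=o(G)$. They satisfy
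\[
\psi(l^\pm)-R\sim\pm hG,\qquad4\phi(l^\pm)-4\kappa R^\gamma\sim\pm G .
\]
In particular, $E(l^\circ)\leq E(l^-)\lesssim G$. Since (i) fails, the trial value $(R+X^{-d})^p$ in the definition of $U$ gives
\begin{equation}\label{eq:Ulow}
U(R^p)\geq X^{-C}b_{l^\circ}^2\geq X^{-C}e^{-2\kappa R^\gamma}.
\end{equation}
Let $\Lambda$ be a maximizer for $U(R^p)$. If $\Lambda\geq(R+3hG)^p$, then $\Lambda-a_{l^+}^2\geq(\Lambda-R^p)/2$. This gives $U(R^p)\leq2b_{l^+}^2$, contrary to (\ref{eq:Ulow}). So $\omega$ is supported on the $O(X^d)$ points with $\psi(l)\leq R+3hG$.

Let $l\neq l^\circ$ be such a point. If $|\phi(l)-\phi(l^\circ)|\leq\ln^2X$, then $E(l)\lesssim G$ by (\ref{eq:phiE}). For $C_2$ large, this is impossible because (ii) fails. If $\phi(l)>\phi(l^\circ)+\ln^2X$, Lemma \ref{l:ext}(a) and (\ref{eq:Ulow}) give $\omega_l\leq X^Ce^{-2\ln^2X}$. If $\phi(l)<\phi(l^\circ)-\ln^2X$, a bound of the same form holds for $\omega_l/\omega_{l^\circ}$, because $\Lambda-a_{l^\circ}^2\geq R^p-(R-X^{-d})^p$. Therefore
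\[
\varsigma:=\sum_{l\neq l^\circ}\omega_l\to0,\qquad\omega_{l^\circ}\to1/\sqrt2 .
\]

\emph{Step 3: the limiting error.} By Theorem A and a subsequence argument, we may assume that $u_\epsilon(r)\to u\in\,]0,\infty[$. Write $\vartheta_l=b_l\theta_l/\epsilon$. For the extremal sequence, $\vartheta_l^2=2u_\epsilon(r)\omega_l$. Thus $\vartheta_{l^\circ}^2\to\sqrt2u$ and $\sum_{l\neq l^\circ}\vartheta_l^2\to0$. Up to $o(1)$ in total variation, the equal mixture over $\pm\tilde\theta$ shifts only the coordinate $l^\circ$. The two-sided test is most powerful against such a mixture. This proves the lower bound.

For the upper bound, put $\alpha'=\alpha-\sqrt\varsigma$, and reject $H_0$ when
\[
|y_{l^\circ}|>\epsilon H^{(\alpha'/2)}\qquad\mbox{or}\qquad\sum_{l\neq l^\circ}\omega_ly_l^2>\epsilon^2\sqrt\varsigma .
\]
By Markov's inequality, $\sum_{l\neq l^\circ}\omega_l\xi_l^2\leq\sqrt\varsigma$ with probability at least $1-\sqrt\varsigma$. So the test has level $\alpha$. Let $\theta\in\Theta(r)$. If $\sum_{l\neq l^\circ}\omega_l\vartheta_l^2>4\sqrt\varsigma$, the second rule rejects on this event, by the triangle inequality. Otherwise, Lemma \ref{l:ext}(a) gives $\vartheta_{l^\circ}^2\geq\sqrt2u-o(1)$, and the first rule has the required error. \fin

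\subsection{Proof of Proposition \ref{p:super}}\label{s:psuper}

Under (A), formula (\ref{eq:count}) gives $N(\lambda)\asymp\lambda^{2\kappa/s_0}(\ln\lambda)^{d/\gamma-(d+1)/2}$ for the new weights. By Lemma \ref{l:ext}, $u_\epsilon(r)\asymp r^2\epsilon^{-2}N(r^{-2})^{-1/2}$. The first item follows.

For the second item, put $\bar r=\max_l\min(1/a_l,\epsilon/b_l)$. For small $\epsilon$ we have $\bar r\geq\epsilon$. So the number $n$ of indices with $a_l\leq1/\bar r$ is $O((\ln(1/\epsilon))^{d/\gamma})$. A sequence with one non-zero term shows that $u_\epsilon(\bar r)\leq1/\sqrt2$. If $a_l<1/\bar r$, then $1/b_l\leq\bar r/\epsilon$, and so $J(\bar r^{-2})\leq n\epsilon^{-4}$. Lemma \ref{l:ext}(a) then gives $u_\epsilon(2n^{1/4}\bar r)>1$. Hence
\[
\ln r_\epsilon^\star=\ln\bar r+O(\ln\ln(1/\epsilon)).
\]
Define $R$ by $(s_0+\kappa)R^\gamma=\ln(1/\epsilon)$, and put $A_l=\psi(l)^\gamma-R^\gamma$. Then
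\[
\ln\frac{\epsilon^{s_0/(s_0+\kappa)}}{\bar r}=\min_l\max\Big(s_0A_l,\ \frac{D(l)}4-\kappa A_l\Big).
\]
Since $D\geq0$, this maximum is of order $|A_l|+D(l)\asymp E(l)$. The result follows from Lemma \ref{l:gap}(b). \fin

\subsection{Proof of Proposition \ref{p:tensor}}\label{s:ptensor}

In the first case, suppose that $\kappa_0$ is attained for $j\leq m$. Then
\[
b_l^{-4}=a_l^{4\kappa_0}\exp\Big(-4\sum_{j>m}(\kappa_0s_j-t_j)l_j\Big).
\]
Fix $(l_j)_{j>m}$. The number of $(l_1,\dots,l_m)$ for which $\ln a_l$ lies in a given unit interval below $\ln\lambda$ is $O((\ln\lambda)^{m-1})$. Summing geometric series gives the upper bound in
\[
N(\lambda)\asymp\lambda^{2\kappa_0}(\ln\lambda)^{m-1}.
\]
For the lower bound, take $l_j=1$ for $j>m$, any $l_2,\dots,l_m\leq c\ln\lambda$ with $c$ small, and the largest $l_1$ such that $a_l^2\leq\lambda$. Lemma \ref{l:ext} yields $u_\epsilon(r)\asymp\epsilon^{-2}r^{2+2\kappa_0}(\ln(1/r))^{-(m-1)/2}$, which gives the rate. It also yields
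\[
\omega_0^2\lesssim\Lambda^{2\kappa_0}/N(\Lambda/2)\asymp(\ln\Lambda)^{1-m},
\]
which tends to $0$ if $m\geq2$. If $m=1$, the indices $l=(n,1,\dots,1)$ satisfy $U(a_l^2)\asymp a_l^{-2\kappa_0}\asymp b_l^2$, and Lemma \ref{l:ext}(c) applies.

In the second case, $a_l^{1/s}$ is an integer. For both choices of weights, $a_l\leq n^s$ implies $\sum_jl_j\leq n+d-1$. Since $t_1>t_j$ for $j\geq2$, summing geometric series gives $N(n^{2s})\lesssim e^{4t_1n}$. Hence
\[
J\big((n+1)^{2s}\big)\lesssim\sum_{i=0}^{n-1}\big(n^{2s-1}(i+1)\big)^2e^{4t_1(n-i)}\lesssim n^{4s-2}e^{4t_1n},
\]
and $U(n^{2s})\gtrsim e^{-2t_1n}$. For $n\geq d$, the index $l=(l_1,1,\dots,1)$ with $a_l=n^s$ has $b_l^2\asymp e^{-2t_1n}$. Lemma \ref{l:ext}(c) applies again. \fin

\end{document}
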